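# A Short Convergence Proof for the Continuous Gradient Projection Method in Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bolte proved that, for a convex function on a Hilbert space whose gradient is Lipschitz continuous on bounded sets, the orbits of the continuous gradient projection method converge weakly to a constrained minimizer, provided that there is one. His analysis treats feasible and infeasible initial points by different arguments. We derive both cases, together with global existence and the convergence of the values, from one differential inequality. It comes from testing the projection at a single moving point. The gradient need only be locally Lipschitz continuous, and the stepsize is arbitrary. When a minimizer exists, the proof also extends the $O(1/t)$ estimate of the values to infeasible initial points.

**Key Words.** Gradient projection, convex minimization, Lyapunov functions, weak convergence, infeasible initial data.

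## 1. Introduction

Throughout, $H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$, and $P_C$ is the projection onto a nonempty closed convex set $C\subset H$. To minimize a smooth convex function $\phi:H\to\mathbb R$ over $C$, one may follow the system

$$
\text{(CGP)}\qquad \dot x(t)+x(t)=P_C\big[x(t)-\mu\nabla\phi(x(t))\big],\qquad x(0)=x_0\in H,
$$

where $\mu>0$ is a fixed stepsize.

Antipin (Ref. 1) studied (CGP) in finite dimension with a globally Lipschitz gradient. The main result of Bolte (Ref. 2) holds in any Hilbert space and for any $\mu$, when $\phi$ is bounded below on $C$ and $\nabla\phi$ is Lipschitz continuous on bounded sets. It has two parts.

- If $x_0\in C$, then $\phi(x(t))\to\inf_C\phi$. If the infimum is attained, the error is $O(1/t)$ and $x(t)$ converges weakly to a minimizer (Ref. 2, Theorem 3.1).
- If $x_0\notin C$ and the infimum is attained, the values still converge to it and $x(t)$ still converges weakly to a minimizer (Ref. 2, Theorem 3.2).

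The proof of the first part shows that $\phi(x(t))$ decreases, uses this fact to integrate a second differential inequality, and ends with the Opial lemma (Ref. 3). Outside $C$ the values may increase, so the second part starts again from a Bregman-type energy. From it one obtains that the orbit is bounded and that $\dot x$ is square integrable and Lipschitz continuous, hence tends to zero. The upper limit of the values is deduced from $\dot x\to0$, and their lower limit from weak compactness. A variant of Opial's argument concludes.

These two schemes recur in later work. May (Ref. 4) follows the first one to treat variable stepsizes, and improves the rate to $o(1/t)$, for $x_0\in C$. Abbas and Attouch (Ref. 5) use the energy of the second one for proximal-gradient dynamics. Boţ and Csetnek (Ref. 6) take another route, through nonexpansive maps, which requires a globally Lipschitz gradient and a restriction on $\mu$. Under assumptions of the latter kind, Csetnek (Ref. 7, Theorem 15) obtains an $O(1/t)$ rate from any initial point, for the values at $x+\dot x$.

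The present proof replaces both schemes by one computation. Suppose first that $x_0\in C$ and $\mu=1$. The orbit stays in $C$, so for $z\in C$ the point $w=(tx+z)/(1+t)$ is feasible. Convexity and the characterization of $P_C$ give

$$
\frac{d}{dt}\Big[(1+t)\big(\phi(x)-\phi(z)\big)+\tfrac12|x-z|^2\Big]\le(1+t)\big\langle \dot x+\nabla\phi(x),\,\dot x+x-w\big\rangle\le0 .
$$

All the conclusions can be read off this monotone function. If $x_0\notin C$, we keep $w$ feasible by moving $z$ through an explicit vector of size $O(te^{-t})$. The resulting error is evaluated near the fixed point $z$, so it can be bounded without any estimate on the orbit. Neither the descent property, nor the Bregman energy, nor the limit $\dot x\to0$ is needed.

Several ingredients are borrowed. Time-weighted energies are standard for gradient methods; see Bansal and Gupta (Ref. 8) and Taylor and Bach (Ref. 9). Testing at a convex combination of the current point and a comparison point is familiar from accelerated methods; see for instance Chambolle and Dossal (Ref. 10). The averaging formula (2) below comes from Ref. 2, and the exponential approach of the orbit to $C$ is known for projected systems (Xia and Wang, Ref. 11). For $x_0\in C$, our inequality is a weighted sum of the two used by Bolte. What we believe to be new is the moving comparison point, and with it the reduction of the whole theorem to this one inequality.

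Section 2 proves the inequality and deduces global existence. Section 3.1 proves the convergence theorem. Section 3.2 contains complements on which that proof does not depend. The results of Ref. 2 on nonconvex, nonsmooth, and regularized systems are not considered here.

## 2. Global Existence Results for Arbitrary Initial Data

Our only hypothesis is the following one, which is weaker than those of Theorems 3.1 and 3.2 of Ref. 2:

$(\mathscr H)$ $\quad\phi$ is convex and $\mathscr C^1$ on $H$, and $\nabla\phi$ is locally Lipschitz continuous.

Write $f=\mu\phi$. Fix $a\in H$ such that $x_0-a\in C$, taking $a=0$ when $x_0\in C$. For $z\in C$, put

$$
K_z=|a|\max_{[z-a,\,z]}|\nabla f|+\tfrac14|a|^2 ,
$$

where the maximum is over a compact segment. Along a solution $x$ of (CGP), define

$$
V_z(t)=(1+t)\big[f(x(t))-f(z)+K_ze^{-t}\big]+\tfrac12|x(t)-z|^2. \tag{1}
$$

For a feasible initial point, every term below that contains $a$ or $K_z$ vanishes.

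**Theorem 2.1.** Assume $(\mathscr H)$, and let $\mu>0$ and $x_0\in H$.

(i) (CGP) has a unique solution $x\in \mathscr C^1([0,+\infty[;H)$.

(ii) $x(t)-e^{-t}a\in C$ for all $t\ge0$.

(iii) $\dot V_z(t)\le-|\dot x(t)|^2$ for all $z\in C$ and $t\ge0$.

**Proof.** The vector field is locally Lipschitz continuous, so there is a unique maximal solution, defined on some interval $[0,T[$. We prove (ii) and (iii) on this interval, and then show that $T=+\infty$.

The continuous curve $y=x+\dot x$ lies in $C$, and $(e^tx)'=e^ty$. Hence

$$
x(t)-e^{-t}a=e^{-t}(x_0-a)+\int_0^te^{s-t}y(s)\,ds. \tag{2}
$$

The right-hand side is an average of points of the closed convex set $C$, with total weight one. This proves (ii).

Fix $z\in C$ and set $z_t=z-te^{-t}a$. By (ii),

$$
w:=\frac{tx+z_t}{1+t}=\frac{t(x-e^{-t}a)+z}{1+t}\in C. \tag{3}
$$

Since $x+\dot x$ is the projection of $x-\nabla f(x)$ onto $C$, we have $\langle\dot x+\nabla f(x),\dot x+x-w\rangle\le0$. Multiplied by $1+t$, this reads

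$$
\big\langle \dot x+\nabla f(x),\,(1+t)\dot x+x-z_t\big\rangle\le0. \tag{4}
$$

As $z_t\in[z-a,z]$, the mean value theorem gives

$$
f(z_t)\le f(z)+\big(K_z-\tfrac14|a|^2\big)te^{-t}. \tag{5}
$$

Now differentiate (1). Apply first (5) and the convexity inequality $f(x)-f(z_t)\le\langle\nabla f(x),x-z_t\rangle$, then (4), and finally $t\ge te^{-t}$:

$$
\begin{aligned}
\dot V_z&=f(x)-f(z)-K_zte^{-t}+(1+t)\langle\nabla f(x),\dot x\rangle+\langle\dot x,x-z\rangle\\
&\le\big\langle\nabla f(x),(1+t)\dot x+x-z_t\big\rangle+\langle\dot x,x-z\rangle-\tfrac14te^{-t}|a|^2\\
&\le-(1+t)|\dot x|^2-te^{-t}\langle\dot x,a\rangle-\tfrac14te^{-t}|a|^2\\
&\le-|\dot x|^2-te^{-t}\big|\dot x+\tfrac12a\big|^2 .
\end{aligned}
$$

This proves (iii).

Lastly, convexity gives

$$
V_z(t)\ge(1+t)\langle\nabla f(z),x-z\rangle+\tfrac12|x-z|^2\ge-\tfrac12(1+t)^2|\nabla f(z)|^2 .
$$

If $T$ were finite, this bound and (iii) would give $\dot x\in L^2(0,T;H)\subset L^1(0,T;H)$. Then $x(t)$ would have a strong limit as $t\to T$, from which the solution could be continued. So $T=+\infty$. $\square$

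## 3. Convex Minimization

**3.1. Convergence of the Values and of the Orbit.** Let $S$ be the set, possibly empty, of minimizers of $\phi$ over $C$.

**Theorem 3.1.** Assume $(\mathscr H)$, let $\mu>0$ and $x_0\in H$, and let $x$ be the solution of (CGP).

(i) $\phi(x(t))\to\inf_C\phi$ as $t\to+\infty$, whether this infimum is finite or not.

If in addition $S\ne\emptyset$, then:

(ii) For every $z\in S$ and $t\ge0$,

$$
-\frac{K_z}{\mu}\,e^{-t}\le\phi(x(t))-\inf_C\phi\le\frac{V_z(0)}{\mu(1+t)} .
$$

(iii) $x(t)$ converges weakly to a point of $S$ as $t\to+\infty$.

The proof ends by subtracting the energies of two cluster points. This is Opial's idea (Ref. 3), in the form used in Ref. 2, Theorem 3.2. Jang and Ryu (Ref. 12) use the same cancellation for the time-weighted energies of accelerated methods.

**Proof.** Let $m=\inf_Cf$ and $z\in C$. From $V_z(t)\le V_z(0)$, we get

$$
f(x(t))\le f(z)+\frac{V_z(0)}{1+t}. \tag{6}
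$$

Since $z$ is arbitrary, $\limsup_{t\to+\infty} f(x(t))\le m$, which settles (i) if $m=-\infty$. If $m$ is finite, then (3), convexity, and (5) give

$$
(1+t)m\le(1+t)f(w)\le tf(x(t))+f(z)+K_zte^{-t},
$$

that is,

$$
f(x(t))\ge m-\frac{f(z)-m}{t}-K_ze^{-t},\qquad t>0. \tag{7}
$$

This completes (i). Taking $z\in S$ in (6) and (7) gives (ii), the case $t=0$ following by continuity.

For $z\in S$, the lower bound in (ii) says that $V_z(t)\ge\frac12|x(t)-z|^2$. As $V_z$ is nonincreasing, it has a finite limit and the orbit is bounded. Let $p$ and $q$ be weak limits of $x$ along two sequences of times tending to $+\infty$. They lie in $C$ by Theorem 2.1(ii), because $C$ is weakly closed. They then lie in $S$ by (i), because $f$ is weakly lower semicontinuous. Thus $f(p)=f(q)$, and

$$
V_p(t)-V_q(t)=\langle x(t),q-p\rangle+\tfrac12\big(|p|^2-|q|^2\big)+(K_p-K_q)(1+t)e^{-t}.
$$

It follows that $\langle x(t),q-p\rangle$ has a limit. Computing this limit along the two sequences gives $\langle p,q-p\rangle=\langle q,q-p\rangle$, so $p=q$. The bounded orbit therefore has exactly one weak sequential cluster point, which lies in $S$. This proves (iii). $\square$

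**3.2. Complements.** Restarting the orbit at a later time extends the $o(1/t)$ estimate of Ref. 4, for a constant stepsize, to infeasible initial points.

**Corollary 3.1.** Under the assumptions of Theorem 3.1, if $S\neq\emptyset$, then

$$
\lim_{t\to+\infty}t\,\big[\phi(x(t))-\inf_C\phi\big]=0 .
$$

**Proof.** Fix $z\in S$ and let $g(t)=f(x(t))-f(z)+K_ze^{-t}$. By Theorem 3.1, $g\ge0$ and $g(t)\to0$.

For $s\ge0$, Theorem 2.1 applies to the orbit $\tau\mapsto x(s+\tau)$ with $e^{-s}a$ in place of $a$. The corresponding constant is at most $e^{-s}K_z$. We may raise it to that value, because $(1+\tau)e^{-\tau}$ is nonincreasing. In terms of $t=s+\tau$, the resulting function (1) is $V_z(t)-sg(t)$, which is therefore nonincreasing on $[s,+\infty[$. Letting $t\to+\infty$, we obtain

$$
0\le sg(s)\le V_z(s)-\lim_{t\to+\infty}V_z(t).
$$

Hence $sg(s)\to0$, and the claim follows since $se^{-s}\to0$. $\square$

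**Remark 3.1.**

(a) Theorem 3.2(i) of Ref. 2 also records that, for $z\in S$, the energy

$$
\mathscr E(t)=\tfrac12|x-z|^2+f(x)-f(z)-\langle\nabla f(z),x-z\rangle
$$

is nonincreasing. We have not used this fact, but we include Bolte's short derivation so that all of his statement is covered. The projection gives $\langle\dot x+\nabla f(x),\dot x+x-z\rangle\le0$, and the optimality of $z$ gives $\langle\nabla f(z),\dot x+x-z\rangle\ge0$. Subtracting and expanding,

$$
\dot{\mathscr E}\le-|\dot x|^2-\langle\nabla f(x)-\nabla f(z),x-z\rangle\le0 .
$$

The first relation is printed as an equality in formula (11) of Ref. 2, but it is proved there as an inequality, and it can be strict. For $H=\mathbb R$, $C=[0,1]$, $\phi=0$, $x_0=-1$, and $z=1$, its two sides are $-e^{-2t}-e^{-t}$ and $-e^{-2t}$.

(b) The term $K_ze^{-t}$ cannot be dropped from (1). Take $H=\mathbb R$, $C=[0,+\infty[$, $\phi(x)=x$, $\mu=1$, $x_0=-1$, and $z=0$, so that $x(t)=-e^{-t}$. Without that term, (1) would equal $-(1+t)e^{-t}+\frac12e^{-2t}$. This function is negative and tends to zero, so it is not nonincreasing. The same example shows that the order $e^{-t}$ of the lower bound in Theorem 3.1(ii) is attained.
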